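# Conditional Lower Bounds on the Cost of Matching Pursuit with Multi-Gabor Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Průša, Holighaus and Balazs accelerate matching pursuit (MP) by updating the residual with truncated Gram kernels. Up to logarithms, a step then costs $O(1)$ operations for one Gabor dictionary, and $O(S)$ for a multi-Gabor dictionary whose longest window is $S$ times its shortest. Assuming the randomized Strong Exponential Time Hypothesis, we show that no algorithm lowers the latter cost to $S^{1-\gamma}$ for any $\gamma>0$, even on average over the steps and after polynomial-time preprocessing.

The bound is a worst-case bound over complex signals of length polynomial in $S$. It concerns algorithms that reproduce the greedy selections up to an inverse polynomial tolerance. It holds for dyadic window lengths, fixed dyadic redundancy and any fixed relative kernel threshold, with Hann, Blackman or truncated Gaussian windows. For the first two it also holds without kernel truncation.

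In the same model, truncation cannot be dropped from the single-dictionary method for general windows. For explicit windows within distance $1/M$ of the Blackman window of length $M$, untruncated MP needs $M^{1-o(1)}$ operations per step.

## 1 Introduction

Given a signal $\mathbf x\in\mathbb C^L$ and a dictionary $\mathbf D$ of unit-norm atoms, matching pursuit [13] repeatedly selects the atom most correlated with the residual and subtracts its contribution. For Gabor dictionaries the initial correlations are obtained by FFT, so the main expense is keeping track of the largest one afterwards.

The Matching Pursuit Toolkit (MPTK) [12] recomputes the affected correlations, at a cost of order $M\log M$ per step for window length $M$. Průša, Holighaus and Balazs [15] subtract a tabulated, truncated column of the Gram matrix instead. With one dictionary of redundancy four, their benchmark takes about one second for every $M$ from 512 to 16384. With five dictionaries and length ratio $S=16$ it takes 10.6 seconds. Their update is more expensive in that case because a short atom is correlated with about $S$ long atoms.

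The size of this update does not by itself give a lower bound. An algorithm could postpone updates, apply them in batches by FFT, or skip coefficients that cannot be maximal. Indeed, a Fourier transform of size $S$ can be maintained with $O(\sqrt S)$ operations per entry change or coefficient query [16]. One might hope for a similar saving here.

We prove that, under a standard hypothesis, no polynomial saving is possible. We also show that the independence of $M$ achieved in [15] cannot be had for general windows without approximating the update. Both results come from signals on which one run of MP tests nearly $LS$ assignments of a Boolean formula.

We know of no earlier superlinear lower bound, conditional or not, for running MP on a fixed Gabor or multi-Gabor dictionary. The closest work falls into three groups.

- Hardness results for optimal sparse approximation [4, 7] take the dictionary as input. Lower bounds on the convergence of MP [11] concern the number of steps, not their cost.
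- Greedy selection is a maximum inner product search [5, 10], which is conditionally hard for arbitrary vectors [3]. That hardness does not transfer to our fixed atoms, all of which can be searched in nearly linear time.
- The lower bound in [6] for the dynamic Fourier transform is polylogarithmic. The conditional bounds in [9] for dynamic least squares use unstructured matrices.

We borrow the splitting of variables from Williams [17], the treatment of preprocessing from dynamic lower bounds [1], and the cancellation property of the Prouhet–Thue–Morse signs [2]. The main task is to make MP carry out the tests by itself, since we control nothing but its input signal.

Section 2 fixes the computational problem and Section 3 states the lower bounds. Section 4 constructs the signals and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Preliminaries

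We write $e(\theta)=\exp(2\pi\mathrm i\theta)$, and $|\theta|_{\mathbb T}$ for the distance from $\theta$ to $\mathbb Z$. Signals are indexed modulo $L$, and inner products are linear in the first argument. The Gram matrix is $\mathbf G=\mathbf D^*\mathbf D$, so $\mathbf G(p,p')=\langle\mathbf d_{p'},\mathbf d_p\rangle$. Index sets select submatrices, a bullet selects all indices, and $\|\cdot\|$ is the operator norm.

### 2.1 Multi-Gabor Dictionaries

A *profile* is a function $\phi\in C^\infty[-\frac12,\frac12]$ that is positive in the open interval, is maximal at $0$, and can be evaluated in time polynomial in the number of bits requested. It defines windows

$$\mathbf g_M(l)=\nu_M\,\phi(l/M),\qquad -M/2\le l<M/2,$$

extended by zero, where $\nu_M\asymp M^{-1/2}$ gives unit norm. The atom of length $M$, centre $l_0$ and frequency $\omega$ is

$$\mathbf d(l)=\mathbf g_M(l-l_0)\,e(\omega(l-l_0)).$$

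Fix a redundancy $q\ge2$ that is a power of two. The Gabor dictionary of length $M$ consists of the atoms with $l_0\in(M/q)\mathbb Z$ and $\omega\in M^{-1}\mathbb Z/\mathbb Z$.

A *dyadic family* assigns to each large power of two $S$ a union of such dictionaries, with $\phi$ and $q$ fixed. Their lengths $M_1<\dots<M_W$ are powers of two, and

$$M_1\ge\max(q,8),\qquad M_W=SM_1,\qquad 2M_W\mid L,\qquad L\le S^\beta$$

for a constant $\beta$. These parameters must be computable in time polynomial in $S$. The intermediate lengths are arbitrary and may be absent.

**Lemma 1.** *There are constants $C$ and $\mu<1$, depending only on $\phi$ and $q$, such that distinct atoms with lengths $M\le M'$ and frequencies $\omega,\omega'$ satisfy*

$$|\langle\mathbf d,\mathbf d'\rangle|\le\min\left\{\mu,\ \frac{C\sqrt{M/M'}}{1+M|\omega-\omega'|_{\mathbb T}}\right\}.\tag{1}$$

A profile is a *cosine sum* of degree $d$ if it is a linear combination of $\cos(2\pi m\theta)$, $0\le m\le d$. The Hann and Blackman profiles are examples. In this case

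$$\sum_l\mathbf g_M(l)^2e(ml/M)=0\quad\text{for integers } m \text{ with }\operatorname{dist}(m,M\mathbb Z)>2d.\tag{2}$$

### 2.2 Matching Pursuit With a Truncated Gram Matrix

The matrix $\mathbf G$ has one block for each pair of window lengths. For fixed $\epsilon\in[0,1)$, form $\mathbf G_\epsilon$ by zeroing the entries whose modulus is at most $\epsilon$ times the largest modulus in their block. Thus $\mathbf G_0=\mathbf G$.

The software of [15] uses a relative threshold, whereas its convergence analysis uses an absolute one. We use the relative form because a fixed absolute threshold erases the whole block between the extreme lengths once $S$ is large.

Let $\tau>0$ be a tolerance and put $\eta=\tau L^{-3}$. An *admissible run* consists of indices $p_t$ and coefficient-domain residuals $\boldsymbol\varrho_t$ with

$$\begin{aligned}
\|\boldsymbol\varrho_0-\mathbf D^*\mathbf x\|_\infty&\le\eta\|\mathbf x\|_2,\\
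|\boldsymbol\varrho_{t-1}(p_t)|&\ge(1-\tau)\|\boldsymbol\varrho_{t-1}\|_\infty,\\
\|\boldsymbol\varrho_t-\boldsymbol\varrho_{t-1}+\boldsymbol\varrho_{t-1}(p_t)\mathbf G_\epsilon(\bullet,p_t)\|_\infty&\le\eta\|\boldsymbol\varrho_{t-1}\|_\infty .
\end{aligned}\tag{3}$$

This includes ordinary MP for $\epsilon=0$ and the inner loop of [15, Algorithm 2] for $\epsilon>0$. It allows rounding errors and any resolution of near ties.

A *solver* is a randomized algorithm on a random-access machine with logarithmic word size. It may first spend time $L^{O(1)}$ on the dictionary, and this time is not counted. It then receives $K\le L$ and a signal with $O(\log L)$ bits per sample. With probability at least $2/3$ it must return the set $\{p_1,\dots,p_K\}$ of some admissible run. It may find this set by any means.

For $\epsilon>0$, the method of [15] produces an admissible run from its tables in

$$O\big(L\log^2L+KS\log L\big)\tag{4}$$

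floating-point operations on $O(\log L)$-bit numbers. To see this, consider a block with length ratio $T$. Two atoms with equal centre and frequency show that its largest entry is at least of order $T^{-1/2}$. By (1) and the supports of the windows, each column of the block retains $O(T)$ entries. Summing over the dyadic ratios gives $O(S)$ entries per column of $\mathbf G_\epsilon$. Each changed entry costs $O(\log L)$ in a tournament tree.

### 2.3 The Hardness Assumption

An instance of Max-$k$-SAT consists of an integer $v$ and distinct clauses, each with at most $k$ literals, on $n$ variables. The question is whether some assignment violates at most $v$ clauses.

**Hypothesis H.** *There is no $c>0$ such that, for every $k$, Max-$k$-SAT has a bounded-error randomized algorithm with running time $O(2^{(1-c)n})$.*

The same assertion restricted to $v=0$ is the randomized Strong Exponential Time Hypothesis, which originates in [8]. It implies Hypothesis H.

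## 3 Lower Bounds on the Running Time

The first result applies to every dyadic family. The dictionary is not adapted to the reduction.

**Theorem 2.** *Fix a dyadic family and $\epsilon\in[0,1)$. If $\epsilon=0$, assume that the profile is a cosine sum. Let $\tau=1/(L\sqrt S)$. If some solver has running time $O(LS^{1-\gamma})$ for a constant $\gamma>0$, then Hypothesis H is false.*

Since $K\le L\le S^\beta$, comparison with (4) gives the following.

**Corollary 3.** *Assume Hypothesis H and the setting of Theorem 2. No solver runs in time $L^{1+o(1)}+O(KS^{1-\gamma})$ for any $\gamma>0$. For $\epsilon>0$, the exponent of $S$ in (4) is therefore optimal. If $M_1$ is fixed and $L=2M_W$, no solver runs in time $O(L^{2-\gamma})$.*

We next consider a single dictionary. Let $\phi$ be a cosine sum of degree $d$, and fix a power of two $\kappa>2d$. For large powers of two $M$, put $L=2M$ and $S=M/\kappa$, and define

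$$\widetilde{\mathbf g}_M(l)=\mathbf g_M(l)\left(1+\frac{2}{M^2}\operatorname{Re}\sum_{u=S/8}^{3S/8}e\Big(\frac{u^2}{2S}+\frac{ul}{S}\Big)\right)^{1/2}.\tag{5}$$

This window is real and has the same support as $\mathbf g_M$. It has unit norm by (2), and $\|\widetilde{\mathbf g}_M-\mathbf g_M\|_2\le1/M$.

**Theorem 4.** *Consider the Gabor dictionaries with windows (5) and redundancy $q$, and let $\tau=L^{-3}$. For every fixed $\epsilon>0$, the method of [15] takes $O(\log L)$ operations per step. For $\epsilon=0$, a solver with running time $O(LM^{1-\gamma})$, $\gamma>0$, would refute Hypothesis H.*

Under Hypothesis H, the cost per step of MPTK is thus optimal up to a factor $M^{o(1)}$ among untruncated methods that accept general windows.

## 4 Construction of the Hard Signals

The signal combines two kinds of atoms. *Drivers* have slightly decreasing amplitudes just above one, so MP selects them in a prescribed order. *Probes* have correlations just below one. Removing a driver adds one term of a Fourier sum to the probe correlations. We arrange that a probe overtakes the drivers exactly when one of the tested assignments violates at most $v$ clauses.

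Fix positive integers $b$ and $k$, and an integer $r\ge2\beta(b+3)$. For Theorem 4, take $\beta=2$. We let $\ell\to\infty$, consider formulas with $b\ell\le n=O(\ell)$ variables, and set

$$\Delta=2^\ell,\qquad N=\Delta^{b+1},\qquad S=\Delta^{b+3}=N\Delta^2,\qquad\delta=\Delta^{-1/3}.\tag{6}$$

Then $\Delta^r\ge L^2$. Implied constants may depend on all fixed parameters.

### 4.1 Formulas as Partial Fourier Sums

Fix an instance of Max-$k$-SAT with $v$ nonnegative and smaller than the number of clauses. An assignment $\sigma$ of the last $n-b\ell$ variables is *good* if some extension violates at most $v$ clauses. Otherwise it is *bad*. Let $\vartheta(m)=\pm1$ according to whether the binary digit sum of $m$ is even or odd.

**Lemma 5.** *There are a set $\mathcal J\subset\{0,\dots,N-1\}$, integers $R_0\le n^{O(1)}$ and $R=2^rR_0$, integers $f_0,\dots,f_{R-1}$, and a number $\lambda\in[1,R]$ with the following property. For each $\sigma$ there are unimodular numbers $u_\sigma(0),\dots,u_\sigma(R-1)$ such that, with*

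$$F_\sigma(j,i)=\sum_{i'<i}u_\sigma(i')\,e(-jf_{i'}/N),$$

1. *$f_{i+mR_0}=f_i$ and $u_\sigma(i+mR_0)=\vartheta(m)u_\sigma(i)$ for $i<R_0$ and $m<2^r$;*
2. *if $\sigma$ is bad, then $|F_\sigma(j,i)|\le\lambda-\frac14$ for all $j\in\mathcal J$ and $i\le R$;*
3. *if $\sigma$ is good, there is $j\in\mathcal J$ such that, for every unimodular $\zeta$, some $i<R$ satisfies $\operatorname{Re}(\zeta F_\sigma(j,i))\ge\lambda+\frac14$.*

*Membership in $\mathcal J$ can be decided, and these numbers computed to $O(n)$ bits, in time $n^{O(1)}$.*

Any fixed power of $R$, multiplied by $\delta$, tends to zero. We use this repeatedly.

### 4.2 Drivers and Probes

A *layout* consists of distinct atoms arranged in rows $0\le h<H$. Row $h$ contains drivers $(h,s)$, $0\le s<RN$, and probes $[h,j]$, $0\le j<N$. Let $\mathcal A$ be the set of drivers, let $K=HRN$ be their number, and let $\mathcal P$ be the set of all drivers and probes. For some $\alpha>0$ and some constant $\mu<1$ we require the following.

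- **(L0)** $H=\Omega(L/(S\Delta))$, $K\le\delta L$, $\alpha\le\delta$ and $\tau=O(\alpha/L)$.
- **(L1)** $\mathbf G_\epsilon(\mathcal A,\mathcal A)=\mathbf I$ and $\|\mathbf G(\mathcal P,\mathcal P)-\mathbf I\|\le\delta$.
- **(L2)** For $p\notin\mathcal P$, all entries of $\mathbf G(p,\mathcal P)$ have modulus at most $\mu$. After one entry is deleted, the rest have $2$-norm at most $\delta$.
- **(L3)** For all $h,h',j$ there is a smooth function $\psi$ on $[0,R]$ such that
$$\mathbf G_\epsilon([h',j],(h,s))=\alpha\,e(-js/N)\,\psi(s/N).$$
Uniformly in $h,h',j$, it satisfies $\|\psi-1_{h=h'}\|_\infty\le\delta$ and $\|\psi^{(r)}\|_\infty=O(\Delta^{-r})$.

Atoms may be multiplied by unimodular constants, since this does not change the indices selected by admissible runs.

**Lemma 6.** *For large $\ell$, the dictionaries of Theorem 2 contain an explicit layout. So do those of Theorem 4 when $\epsilon=0$.*

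### 4.3 The Signal

One signal examines $HN$ partial assignments $\sigma_{h,z}$, where $0\le h<H$ and $0\le z<N$. The *test* $(h,z)$ uses the drivers $(h,s_{z,i})$ with

$$s_{z,i}=iN+\big((f_i+z)\bmod N\big),\qquad 0\le i<R.$$

Every driver occurs exactly once. List the drivers as $p^\circ_1,\dots,p^\circ_K$ in the lexicographic order of $(h,z,i)$.

Choose independent uniform signs $\xi_{h,z}$ and $\xi'_{h,j}$, and put $A_t=1+4\tau(K-t)$. Define $\mathbf b\in\mathbb C^{\mathcal P}$ by

$$\mathbf b(p^\circ_t)=A_t\,\xi_{h,z}\,u_{\sigma_{h,z}}(i),\qquad
\mathbf b([h,j])=1_{j\in\mathcal J}\,\xi'_{h,j}\,(1-\alpha\lambda),$$

where $t$ corresponds to $(h,z,i)$. The signal

$$\mathbf x=\mathbf D(\bullet,\mathcal P)\,\mathbf G(\mathcal P,\mathcal P)^{-1}\mathbf b\tag{7}$$

has correlations $\mathbf b$ with the atoms of $\mathcal P$.

**Proposition 7.** *With probability $1-o(1)$ over the signs, the following holds for every admissible run on every signal within $2$-norm distance $\eta$ of $\mathbf x$. If all $\sigma_{h,z}$ are bad, the first $K$ selections are $p^\circ_1,\dots,p^\circ_K$. If some $\sigma_{h,z}$ is good, the first $K$ selections include a probe.*

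## 5 Practical Considerations

**Weaker outputs.** The proof of Theorem 2 uses only one bit of the output: whether an atom of length $M_W$ is selected. Deciding this is therefore subject to the same bound. So is approximating the solution vector after $K$ steps to entrywise error $1/3$, on signals with $\|\mathbf D^*\mathbf x\|_\infty=1+o(1)$. In the first case of Proposition 7 every driver coefficient has modulus $1+o(1)$. In the second case some driver is never selected and has coefficient zero.

**Resets.** Algorithm 2 of [15] occasionally replaces $\boldsymbol\varrho_t$ by the true correlations of the residual. For dyadic families with a cosine-sum profile, Theorem 2 remains valid if such resets are allowed at arbitrary steps. This is shown at the end of Appendix A.4.

**Restrictions.** The bounds are conditional and asymptotic, and they give no numerical limit for the benchmark with $S=16$. The hard signals are complex and contain many near ties. We make no claim about typical audio or about the conjugate-pair variant for real signals. Nor do the bounds cover methods that change the selection rule, for instance by allowing a constant tolerance or using random subdictionaries [14].

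## 6 Conclusion and Outlook

Under Hypothesis H, the truncated-kernel method has the best possible worst-case exponent in the ratio of window lengths, among algorithms that reproduce its selections. Larger tables, delayed updates and batched transforms cannot improve it. For general windows, the method's advantage over MPTK on a single dictionary depends on truncation.

Theorem 4 uses a small perturbation of the window. We leave open the cost of untruncated MP for a single unperturbed Hann or Blackman dictionary, whose kernel tails have additional structure.

## A Proofs

### A.1 Proof of Lemma 1

The product of the two shifted windows is supported on at most $M$ consecutive samples. Its maximum and its total variation are $O((MM')^{-1/2})$. Direct estimation and summation by parts bound the inner product by

$$O\big((MM')^{-1/2}\min\{M,|\omega-\omega'|_{\mathbb T}^{-1}\}\big).$$

This gives the second bound in (1).

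For the first bound, Cauchy–Schwarz suffices whenever one atom has a fixed positive share of its energy outside the support of the other. There are three cases.

*Different lengths.* At least $M'/2$ samples of the longer window lie outside the shorter support. At least $M'/4$ of these correspond to arguments in $[-\frac38,\frac38]$, where $\phi$ is bounded below.

*Equal lengths, different centres.* Since $L\ge2M$, the last $M/q$ samples of one window lie outside the other support. At least half of these correspond to arguments in $[0,\frac12-\frac1{2q}]$, where $\phi$ is again bounded below.

*Equal lengths and centres.* We have $\mathbf g_M^2\ge c/M$ on $I=[-M/4,M/4)$ for some $c>0$. For $m\not\equiv0\pmod M$ and $M\ge8$,

$$\Big|\sum_{l\in I}e(ml/M)\Big|\le\frac1{\sin(\pi/M)}\le\frac M3.$$

Splitting $\mathbf g_M^2$ into $(c/M)1_I$ and a nonnegative remainder bounds the inner product by $c/3+1-c/2<1$. ∎

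### A.2 Proof of Lemma 5

*Encoding assignments.* Put $B=2^{b+1}$, so that $N=B^\ell$. Group the first $b\ell$ variables into digits $y_1,\dots,y_\ell\in\{0,\dots,2^b-1\}$. Let $\mathcal J$ consist of the integers

$$j=N\sum_{i=1}^\ell2y_iB^{-i}.$$

The fractional part of $B^{i-1}j/N$ lies in $[2y_i/B,(2y_i+1)/B]$. On the circle these intervals are separated by gaps of length $1/B$. Hence, for $j\in\mathcal J$, the indicator that a given literal from digit $i$ is false equals $\chi(B^{i-1}j/N)$, where $\chi:\mathbb R/\mathbb Z\to[0,1]$ is piecewise linear and $B$-Lipschitz.

Let $Q=O(n^k)$ be the number of clauses. The Fejér mean of $\chi$ of degree $D$ has uniform error $O(B\log D/D)$. After rounding, we obtain a real trigonometric polynomial of degree $n^{O(1)}$ within $1/(16kQ)$ of $\chi$. Its coefficients are complex rationals of modulus at most one.

For each clause, multiply these polynomials over its literals among the first $b\ell$ variables, with an empty product equal to one. Let $V_\sigma(j)$ be the sum of the products over the clauses not satisfied by $\sigma$. Then $V_\sigma$ is real. For $j\in\mathcal J$, it is within $1/8$ of the number of clauses violated by the assignment encoded by $(j,\sigma)$.

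Expand all products without collecting terms, and give coefficient zero to the terms of clauses satisfied by $\sigma$. The list of frequencies is then independent of $\sigma$. Every coefficient has modulus at most one and so is a sum of two unimodular numbers. Thus

$$-V_\sigma(j)=\sum_{i<T}u_i\,e(-jf_i/N),\qquad |u_i|=1,\qquad 2Q\le T\le n^{O(1)}.$$

*Controlling the partial sums.* Define a *pulse* by listing these $T$ terms, then $2T$ constant terms equal to one, and then the negatives of all $3T$ terms in reverse order. A pulse sums to zero.

Its first $T$ partial sums have modulus at most $T$, so $|V_\sigma(j)|\le T$. The next $2T$ partial sums increase along the real line to $2T-V_\sigma(j)\ge T$. The remaining ones retrace the earlier values. The largest modulus is therefore $2T-V_\sigma(j)$, attained at a positive real value.

Set $\lambda=2T-v-\frac12$. If $\sigma$ is bad, this peak is at most $\lambda-\frac38$ for all $j\in\mathcal J$. If $\sigma$ is good, it is at least $\lambda+\frac38$ for some $j\in\mathcal J$.

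Concatenate $10T$ pulses, multiplying the $m$-th by $e(m/(10T))$. This gives $R_0=60T^2$ terms. For any unimodular $\zeta$, one of the rotated peaks, multiplied by $\zeta$, has argument at most $\pi/(10T)$ in modulus. In the good case its real part is at least

$$\Big(\lambda+\frac38\Big)\cos\frac{\pi}{10T}\ge\lambda+\frac38-\frac{\pi^2}{100T}\ge\lambda+\frac14.$$

Finally, concatenate $2^r$ copies of this list, multiplying the $m$-th copy by $\vartheta(m)$. Each copy sums to zero, so all three assertions hold. Every step of the construction takes polynomial time. ∎

### A.3 Proof of Lemma 6

**Dyadic families.** First use the rows $0\le h<H_0=\max(1,M_1/\Delta)$, with the following atoms.

| Atom | Length | Centre | Frequency |
|---|---|---|---|
| driver $(h,s)$ | $M_1$ | $\Delta M_1s$ | $\omega_h=h\Delta/M_1$ |
| probe $[h,j]$ | $M_W$ | $0$ | $\omega_h+j\Delta/M_W$ |

The drivers occupy an interval of length at most $RM_W/\Delta$ inside the support of the probes.

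Translate this arrangement by all multiples of $2M_W$, and regard the copies as further rows. Then $H=H_0L/(2M_W)$. No atom of the dictionary meets two copies, so (L1)–(L3) need only be checked within one. Put

$$\alpha=\|\mathbf g_{M_W}\|_\infty\|\mathbf g_{M_1}\|_1\asymp S^{-1/2}.$$

We have $H\ge L/(2S\Delta)$ and $K\le LR/(2\Delta^2)$, which gives (L0).

*Condition (L1).* Drivers with different centres have disjoint supports. Distinct drivers with the same centre have inner product $O(1/\Delta)$ by (1). These entries are discarded if $\epsilon>0$, and they vanish by (2) for a cosine sum. Hence $\mathbf G_\epsilon(\mathcal A,\mathcal A)=\mathbf I$.

By (1), the driver block and the probe block of $\mathbf G$ have absolute off-diagonal row sums $O(\Delta^{-1}\log L)$. Both blocks are therefore this close to the identity in operator norm.

For the cross block, consider a combination of probes with coefficient vector $\mathbf a$. It equals $\mathbf g_{M_W}$ times a function of period $M_W/\Delta$, whose energy over one period is $(M_W/\Delta)\|\mathbf a\|_2^2$. The energy of the combination on the interval containing the drivers is thus $O(R/\Delta)\|\mathbf a\|_2^2$. Since the driver block has bounded norm, the cross block has norm $O(\sqrt{R/\Delta})=o(\delta)$. This proves (L1).

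*Condition (L2).* The entrywise bound is Lemma 1. Let the atom $p$ have length $TM_1$, and put $T'=S/T$.

It meets the drivers at $O(1+T/\Delta)$ centres, and at no more than one centre if $T\le\Delta/2$. At each centre, (1) shows that the driver nearest in frequency contributes $O(1/T)$ to the squared norm. All other drivers at that centre contribute $O(1/(T\Delta^2))$ together. The drivers therefore contribute $O(1/\Delta)$, provided one entry is deleted when $T\le\Delta/2$.

The probe frequencies are $\Delta/M_W$-separated. The nearest probe contributes $O(1/T')$, and the others contribute

$$O\Big(\frac1{T'}\sum_{i\ge1}\Big(1+\frac{i\Delta}{2T'}\Big)^{-2}\Big)=O(1/\Delta).$$

If $T\le\Delta/2$, then $T'\ge\Delta$ and no probe needs to be deleted. Otherwise we delete the nearest probe. In either case one deletion leaves norm $O(\Delta^{-1/2})=o(\delta)$.

*Condition (L3).* Let $\omega'$ be the frequency of $[h',j]$. By (6), $\omega'\Delta M_1s\equiv js/N\pmod 1$. Consequently

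$$\mathbf G([h',j],(h,s))=\alpha\,e(-js/N)\,\psi(s/N),$$

where

$$\psi(\theta)=\frac1{\phi(0)\|\mathbf g_{M_1}\|_1}\sum_l\mathbf g_{M_1}(l)\,\phi\Big(\frac\theta\Delta+\frac l{M_W}\Big)\,e\big((\omega_h-\omega')l\big).$$

Differentiation gives $\psi^{(r)}=O(\Delta^{-r})$ on $[0,R]$. If $h=h'$, then $|\omega_h-\omega'|\le1/(\Delta M_1)$, so $\psi=1+O(R/\Delta)$. If $h\ne h'$, then $|\omega_h-\omega'|_{\mathbb T}\ge\Delta/(2M_1)$, and summation by parts gives $\psi=O(1/\Delta)$. This proves (L3) for $\epsilon=0$.

Every entry between lengths $M_1$ and $M_W$ has modulus at most $\alpha$, so the largest is $(1-o(1))\alpha$. For fixed $\epsilon\in(0,1)$, truncation therefore keeps all the above entries with $h=h'$ and removes all those with $h\ne h'$. For the latter we take $\psi=0$.

**The windows (5).** Let $\mathbf d_u$ be the atom with centre $0$ and frequency $u/S$. By (2), the sum $\sum_l\mathbf g_M(l)^2e(ul/S)$ is one if $S\mid u$ and zero otherwise. Hence

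$$\langle\mathbf d_{u'},\mathbf d_u\rangle=\begin{cases}0,&0<|u-u'|<S/8,\\ M^{-2}\,e\big((u-u')^2/(2S)\big),&S/8\le u-u'\le3S/8.\end{cases}$$

Take $H=1$ and $\alpha=M^{-2}$. The drivers are $e(-u'^2/(2S))\mathbf d_{u'}$ with $u'=\Delta s$. The probes are $e(u^2/(2S))\mathbf d_u$ with $u=S/4+\Delta j$.

For large $\ell$, each of these two systems is orthonormal. The cross entries are $\alpha e(-uu'/S)=\alpha e(-js/N)$. This gives (L0), (L1) and (L3), with $\psi=1$.

Replacing $\mathbf g_M$ by $\widetilde{\mathbf g}_M$ changes each Gram entry by at most $2/M$. The frequencies in $\mathcal P$ are at least $\Delta/M$ apart. By (1), deleting the nearest one leaves a row of norm $O(\Delta^{-1}+M^{-1/2})$. Thus (L2) holds with a slightly larger $\mu<1$. ∎

### A.4 Proof of Proposition 7

We first estimate the *planned residuals*

$$\boldsymbol\varrho^\circ_t=\mathbf D^*\mathbf x-\sum_{t'\le t}\mathbf b(p^\circ_{t'})\,\mathbf G_\epsilon(\bullet,p^\circ_{t'}),\qquad0\le t<K,$$

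and then compare an admissible run with them. By (L0), we have $\tau=o(\alpha)$ and $1\le A_t\le1+O(\alpha\delta)$.

*Step 1: drivers.* By (L1),

$$\boldsymbol\varrho^\circ_t(p^\circ_{t'})=1_{t'>t}\,\mathbf b(p^\circ_{t'}).\tag{8}$$

*Step 2: atoms outside $\mathcal P$.* Let $\boldsymbol\Pi_t$ be the coordinate projection onto the first $t$ drivers. For $p\notin\mathcal P$,

$$\boldsymbol\varrho^\circ_t(p)=\big[\mathbf G(p,\mathcal P)-\mathbf G_\epsilon(p,\mathcal P)\boldsymbol\Pi_t\big]\mathbf b+\mathbf G(p,\mathcal P)\big[\mathbf G(\mathcal P,\mathcal P)^{-1}-\mathbf I\big]\mathbf b.$$

The first bracket is $\mathbf G(p,\mathcal P)$ with some entries zeroed. By (L1) and (L2), the right side is therefore one term of modulus at most $\mu A_1$, plus $\mathbf y\mathbf b$ for a deterministic row $\mathbf y$ with $\|\mathbf y\|_2\le4\delta$.

Each random sign multiplies at most $R$ entries of $\mathbf b$. Hence $\mathbf y\mathbf b$ is a sum of independent signs whose coefficients have squared norm $O(R\delta^2)$. Hoeffding's inequality, applied to the real and imaginary parts, gives

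$$\Pr\big(|\mathbf y\mathbf b|>(1-\mu)/4\big)\le4\exp\big(-c/(R\delta^2)\big).$$

This is smaller than every fixed negative power of $L$. A union bound shows that, with probability $1-o(1)$,

$$|\boldsymbol\varrho^\circ_t(p)|\le(1+\mu)/2\qquad\text{for all }p\notin\mathcal P\text{ and }t<K.\tag{9}$$

We assume this event from now on.

*Step 3: probes.* Fix a probe $[h',j]$ and consider a completed test $(h,z)$. Replace its amplitudes $A_t$ by the first of them, say $A$. This changes its contribution by $O(\alpha\tau R^2)$. By (L3) and Lemma 5(1), the modified contribution is

$$\alpha A\,\xi_{h,z}\,e(-jz/N)\sum_{i<R_0}u_{\sigma_{h,z}}(i)\,e(-jf_i/N)\sum_{m<2^r}\vartheta(m)\,\psi\Big(\frac{s_{z,i}}N+mR_0\Big).$$

Up to sign, the inner sum is an $r$-fold finite difference of $\psi$ with steps $R_0,2R_0,\dots,2^{r-1}R_0$. Its modulus is at most $R^r\|\psi^{(r)}\|_\infty=O(R^rL^{-2})$.

There are at most $K/R$ completed tests. Together they contribute

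$$O\big(\alpha\tau RK+\alpha KR^rL^{-2}\big)=o(\alpha).$$

Suppose that $p^\circ_{t+1}$ corresponds to $(h,z,i)$. In this unfinished test, replacing each factor $A_{t'}\psi$ by $1_{h=h'}$ causes a total error $O(\alpha R\delta)=o(\alpha)$. Uniformly in all indices, we obtain

$$\boldsymbol\varrho^\circ_t([h',j])=\mathbf b([h',j])-1_{h=h'}\,\alpha\,\xi_{h,z}\,e(-jz/N)\,F_{\sigma_{h,z}}(j,i)+o(\alpha).\tag{10}$$

Probes with $j\notin\mathcal J$ have modulus $O(\alpha R)=o(1)$. If every test is bad, Lemma 5(2) and $\lambda\ge1$ give

$$|\boldsymbol\varrho^\circ_t([h',j])|\le1-\alpha/5\qquad\text{for all probes and all }t<K.\tag{11}$$

If $\sigma_{h,z}$ is good, choose $j$ as in Lemma 5(3) and take $\zeta=-\xi'_{h,j}\xi_{h,z}e(-jz/N)$. Multiplying (10) by $\xi'_{h,j}$ and taking real parts gives

$$|\boldsymbol\varrho^\circ_t([h,j])|\ge1+\alpha/5\qquad\text{for some }t<K.\tag{12}$$

In either case, (8)–(10) show that $\|\boldsymbol\varrho^\circ_t\|_\infty=1+o(1)$.

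*Step 4: an admissible run.* We show by induction that, until it selects a probe, the run selects $p^\circ_1,p^\circ_2,\dots$ and satisfies $\|\boldsymbol\varrho_t-\boldsymbol\varrho^\circ_t\|_\infty=o(\tau)$.

By (L1), $\|\mathbf x\|_2^2=O(K)\le L$, so the initial error is at most $L\eta$. Suppose the first $t<K$ selections were as planned. Each of them introduced a rounding error of at most $2\eta$.

Since $\mathbf G_\epsilon(\mathcal A,\mathcal A)=\mathbf I$, errors do not pass from one driver to another. Every driver coordinate, and hence every selected coefficient, has error at most $3L\eta$. All Gram entries have modulus at most one, so every other coordinate has error at most

$$3L\eta(t+1)\le3\tau/L.$$

By (8), the next driver has modulus $A_{t+1}+o(\tau)$. Every other driver has modulus at most $A_{t+1}-4\tau+o(\tau)$, and is excluded by the selection rule in (3). Atoms outside $\mathcal P$ are excluded by (9). The next selection is therefore $p^\circ_{t+1}$ or a probe, which completes the induction.

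If all tests are bad, (11) and $\tau=o(\alpha)$ exclude every probe. If some test is good, take $t$ from (12) and suppose that no probe was selected earlier. All drivers then have modulus at most $1+o(\alpha)$, while a probe has modulus at least $1+\alpha/5-o(\alpha)$. Step $t+1\le K$ must select a probe. ∎

*Resets.* For a dyadic family with a cosine-sum profile, the same atoms form a layout for both $\mathbf G$ and $\mathbf G_\epsilon$. If the last reset occurred after step $t_0$, define the planned residual using $\mathbf G$ for $t'\le t_0$ and $\mathbf G_\epsilon$ for $t'>t_0$.

Step 1 is unchanged. In Step 2, the union bound also runs over $t_0$. In Step 3, at most one test is split by $t_0$, and (L3) bounds the additional error by $O(\alpha R\delta)$. In Step 4, the drivers are exactly orthonormal, so a reset leaves error $O(L\eta)$ on drivers and $O(L^2\eta)$ elsewhere. The proposition thus holds for every reset schedule.

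### A.5 Proof of Theorems 2 and 4

For the first assertion of Theorem 4, recall that (5) changes each Gram entry by at most $2/M$. By (1), only $O(1)$ entries per column exceed a fixed $\epsilon>0$. A step therefore costs $O(\log L)$ operations.

In both theorems it remains to consider a solver with running time $O(LS^{1-\gamma})$ and preprocessing time $O(L^C)$. We may assume $\gamma\le1$ and $C\ge2$. Choose $b$ with $(b+3)\gamma\ge7$. Given a Max-$k$-SAT instance on $n$ variables, set

$$\ell=\left\lfloor\frac n{2C\beta(b+3)}\right\rfloor$$

and use the parameters (6). Then $L^C\le2^{n/2}$ and $LS\le2^{n/2}$.

Divide the $2^{n-b\ell}$ partial assignments into batches of size $HN$, filling the last batch with repetitions. By (L0) and (6),

$$HN\,2^{b\ell}=HN^2/\Delta=\Omega(LS/\Delta^6).$$

The number of batches is therefore $O(1+2^n\Delta^6/(LS))$.

For each batch, compute the signal (7) to accuracy $\eta\ge L^{-6}$. By (L1), a constant number of terms of the Neumann series for $\mathbf G(\mathcal P,\mathcal P)^{-1}$ suffices. Each term needs one Gabor synthesis and one analysis, both performed by FFT with $O(\log L)$ bits. Together with Lemma 5, this takes time $L\,n^{O(1)}$.

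Run the solver with $K=HRN$ and check whether its output contains a probe. By Proposition 7, this decides whether the batch contains a good assignment, with success probability at least $2/3-o(1)$.

Repeat $O(n)$ times, using fresh signs and independently preprocessed copies of the solver, and take the majority. The same copies serve all batches, because their memory changes can be undone after each call. By a union bound, all batches are decided correctly with probability at least $2/3$.

The total time is

$$n^{O(1)}\big(2^{n/2}+2^n\Delta^6S^{-\gamma}\big)\le n^{O(1)}\big(2^{n/2}+2^{n-\ell}\big).$$

This is $O(2^{(1-c)n})$ with $c=1/(4C\beta(b+3))$. The polynomial factor depends on $k$, but $c$ does not. Hypothesis H is therefore false. ∎
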